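\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Interpolation with bounded pre-activations: necessary and sufficient sizes of weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedforward neural network with $\Theta(\sqrt n)$ neurons can interpolate $n$ generic data points while evaluating its activation only on a short interval where it is analytic and not a polynomial. We determine how large the weights of such a network have to be. For $L\ge2$ hidden layers and random or well separated inputs in a fixed dimension $d$, the optimal size is $\exp(\Theta(n^{1/(dL)}))$ for tanh, sigmoid, and arctan, and $\exp(\Theta(n^{1/(dL)}\log n))$ for GELU and sine. Both are cases of one formula, valid for every non-polynomial analytic activation. The lower bound holds for any number of neurons, and the upper bound is attained with $O(\sqrt n)$ neurons. Thus the fewest neurons and the smallest weights can be had together. For the activations above and well separated inputs, polynomially bounded weights become possible at depth $(1+o(1))\log n/(d\log\log n)$.
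\end{abstract}

\section{Introduction}

In 1901, Carl Runge showed that the polynomial through equally spaced samples of a tame function can be enormous \citep{runge}. Ever since, two questions have been asked of a family of interpolants: how many degrees of freedom does it need, and how large must its coefficients be? For feedforward neural networks (FNNs) with general activations, the first was answered by \citet{madden}, who proved that $\Theta(\sqrt n)$ neurons are necessary and sufficient for $n$ generic inputs with real labels. This answer is the same at every depth from two hidden layers on. It is also the same for every activation that is analytic and non-polynomial near some point, because the proof can be carried out with all pre-activations in an arbitrarily short interval about that point. The interpolant is obtained implicitly, so the second question is left open.

We answer the second question for these networks. Fix a compact interval $I$ of positive length and an activation $\psi$ that is real analytic near $I$ and not a polynomial on $I$. Call an FNN \emph{confined} if its pre-activations at the data points all lie in $I$. For $k>0$, define
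\begin{equation}\label{eq:H}
H(k)=k+\max_{1\le j\le k}\log^+\frac1{\alpha_j},\qquad\text{where}\quad \alpha_j=\max_{t\in I}\frac{|\psi^{(j)}(t)|}{j!}
\end{equation}
and an empty maximum is zero. Fix $d$ and $L\ge2$, and draw $n$ inputs from a bounded density on $[-1,1]^d$. We show that, with high probability, the least weight size $B$ at which confined FNNs with $L$ hidden layers interpolate all labels in $[-1,1]$ satisfies
\[
c\,H\big(c\,n^{1/(dL)}\big)\le\log B\le C\,H\big(C\,n^{1/(dL)}\big).
\]
This is true whether the number of neurons is unlimited or is $O(\sqrt n)$.

So depth and the activation, neither of which affects the order of the number of neurons, together determine the size of the weights. For tanh on a line, $\log B$ has order $n^{1/2}$ with two hidden layers and $n^{1/3}$ with three. For suitable entire activations, it grows faster than any prescribed function of $n$.

\subsection{Results}

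Theorem~\ref{thm:necessary} is the necessary condition. It bounds the weights of a confined FNN from below in terms of the least degree of a polynomial having the signs of the labels. It makes no assumption on the widths or on the position of the inputs.

The sufficient condition takes more work. In Theorem~\ref{thm:shallow}, we show that $O(k^d)$ ridge functions reproduce all Chebyshev polynomials of degree $k$ to accuracy $\eta$, with coefficients polynomial in $1/\eta$ and $e^{H(Ck)}$. In Theorem~\ref{thm:deep}, we assemble such blocks, of degree only $O(D^{1/L})$, into an FNN with $O(D^{d/2})$ neurons that interpolates exactly wherever polynomials of degree $D$ interpolate stably.

Lemmas~\ref{lma:separated} and~\ref{lma:random} show that $D=O(n^{1/d})$ is enough for well separated and for random inputs. This gives the main result, Theorem~\ref{thm:main}. Theorem~\ref{thm:examples} evaluates it for common activations and locates the depth at which the weights become polynomial in $n$.

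\subsection{Related work}

\citet{huang} and \citet{yun} interpolated with $O(\sqrt n)$ sigmoid and ReLU neurons, using the saturation of the sigmoid and the kink of the ReLU. \citet{mt} treated two-layer FNNs under the sole assumption of analyticity at a point, together with a degree condition. \citet{madden}, the work closest to ours, treated deep FNNs. Neither of the last two papers bounds the weights. \citet{bombari} bounded the least singular value of the Jacobian for random inputs of growing dimension, whereas our dimension is fixed.

Weight size and precision have been studied in other settings. \citet{vardi} tracked the bit complexity of ReLU networks that memorize discrete labels. \citet{ou} showed that a ReLU network can trade a factor in precision for the same factor in depth; in our setting, depth takes a root. Recent work includes \citet{liu} and \citet{lishen} on approximating functions and \citet{lireichman} on sigmoid networks with Boolean inputs. We know of no earlier upper bound on the weights of an interpolating FNN with $O(\sqrt n)$ neurons and a general analytic activation.

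Several of our tools are borrowed. Replacing activations by polynomials, as in the lower bound, is a familiar device \citep[e.g.,][]{livni}. Producing polynomials from $O(k^d)$ neurons by finite differences is due to \citet{mhaskar}. For tanh, \citet{deryck} made this quantitative, with weights of size $\eta^{-k/2}e^{O(k^2\log k)}$ in one variable. A sharp result requires $(e^k/\eta)^{O(1)}$, and its analogue for every activation. Multiplication by four neurons appears in \citet{lin}. Splitting a polynomial of degree $D$ into two families of $\sqrt D$ factors is the idea of \citet{ps}; see \citet{chen} for a Chebyshev version. Lemma~\ref{lma:bias} uses a standard propagation of smallness argument \citep[cf.][]{vessella}, and the recursion in Lemma~\ref{lma:random} is of the type studied by \citet{dr}.

\subsection{Organization}

Section~\ref{sec:prelims} collects facts about polynomials. Section~\ref{sec:model} defines the model and proves the lower bound. Sections~\ref{sec:two} and~\ref{sec:deep} contain the shallow and deep constructions. Section~\ref{sec:main} matches the two bounds.

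\section{Preliminaries}
\label{sec:prelims}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $\psi$, $I$, and $d$, and in Section~\ref{sec:main} on the separation constant or density bound. They never depend on $n$, $L$, or the widths. The \emph{cost} of a linear combination is the sum of the absolute values of its coefficients. We write $T_j$ for the Chebyshev polynomials and $T_\nu(t)=\prod_aT_{\nu_a}(t_a)$ for a multi-index $\nu$. Distances in $\R^d$ are measured in the maximum norm.

An affine change of the argument of $\psi$ changes $H$, and the weight size defined below, by at most constant factors. So, except in Theorem~\ref{thm:examples}, we take $I=[-1,1]$.

We use three classical facts \citep{devore}. Interpolation at Chebyshev nodes gives a polynomial of degree less than $j$ within $\alpha_j$ of $\psi$ on $I$. By analyticity, $\psi=\sum_jb_jT_j$ on $I$ with $|b_j|\le Ce^{-\gamma j}$ for some $\gamma>0$. Finally, Markov's inequality $\max_I|P'|\le k^2\max_I|P|$ for $\deg P\le k$, combined with Taylor's formula, gives
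\begin{equation}\label{eq:markov}
|P(t+v)-P(t)|\le\big(e^{k^2|v|}-1\big)\max_I|P|\qquad(t\in I,\ v\in\R).
\end{equation}

We also use two estimates for the Lagrange basis $p_0,\dots,p_N$. If the nodes lie in an interval $J$ and have gaps at least $|J|/(MN)$, then
\begin{equation}\label{eq:lagrange}
\sum_{i=0}^N\max_J|p_i|\le\sum_{i=0}^N\frac{(MN)^N}{i!(N-i)!}\le(2eM)^N.
\end{equation}
If the nodes are $i/N$ and $\omega^N_{r,i}$ is the coefficient of $t^r$ in $p_i$, then a similar computation gives
\begin{equation}\label{eq:extract}
\sum_{i=0}^N\omega^N_{r,i}(i/N)^s=\delta_{rs}\quad(0\le r,s\le N),\qquad\sum_{i=0}^N|\omega^N_{r,i}|\le(4e)^N.
\end{equation}

\section{The confined FNN model}
\label{sec:model}

An FNN with $L$ hidden layers computes
\[
f_0(x)=x,\qquad f_\ell(x)=\psi\big(W_\ell^\top f_{\ell-1}(x)+b_\ell\big)\quad(1\le\ell\le L),\qquad h(x)=v^\top f_L(x).
\]
Let $X=\{x_1,\dots,x_n\}\subset\R^d$ consist of distinct points. The FNN is confined on $X$ if every entry of every $W_\ell^\top f_{\ell-1}(x_i)+b_\ell$ lies in $I$. Its \emph{weight size} is the least $B\ge1$ such that, for each neuron including the output, the absolute values of the incoming weights and bias sum to at most $B$. With polynomially many neurons, $\log B$ is within $O(\log n)$ of $\log^+$ of the largest absolute value of a parameter.

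To track how fast a confined FNN can build up polynomial degree, define, for $f:X\to\R$ and $\sigma>0$,
\[
\|f\|_\sigma=\inf\Big\{\sum_re^{\sigma\deg P_r}\max_X|P_r|\ :\ f=\sum_rP_r\text{ on }X\Big\}.
\]
Here the sums are finite, the $P_r$ are polynomials, and $\deg$ is total degree. This is a submultiplicative norm on $\R^X$. It is nondecreasing in $\sigma$, dominates $\max_X|f|$, and has $\|1\|_\sigma=1$.

\begin{lemma}\label{lma:norm}
There are $c_0>0$ and $C_0\ge1$, depending only on $\psi$, such that if $p:X\to I$ and $\|p\|_\sigma\le Z$ with $Z\ge e$, then $\|\psi(p)\|_{\sigma'}\le C_0$ for $\sigma'=c_0\sigma/\log Z$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,1)$ so that $|T_j(z)|\le e^{\gamma j/4}$ for all $j$ and all complex $z$ within $3\epsilon$ of $I$. This is possible because the bound holds inside the Bernstein ellipse with parameter $e^{\gamma/4}$. Set $D=2\sigma^{-1}\log(2Z/\epsilon)$. For small $c_0$, we have $\sigma'\le\sigma/2$ and $\sigma'D\le\gamma/4$.

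Take a decomposition of $p$ whose weighted sum is at most $2Z$. Write $p=P+Q$, where $P$ collects the terms of degree at most $D$. Then $\|Q\|_{\sigma'}\le2Ze^{-\sigma D/2}=\epsilon$, and so $|P|\le1+\epsilon$ on $X$. Expand
\[
T_j(p)=\sum_{s=0}^j\frac{T_j^{(s)}(P)}{s!}Q^s.
\]
The polynomial $T_j^{(s)}(P)/s!$ has degree at most $jD$. By Cauchy's estimate, it is bounded on $X$ by $(2\epsilon)^{-s}e^{\gamma j/4}$. Hence $\|T_j(p)\|_{\sigma'}\le2e^{\gamma j/2}$. Multiplying by $|b_j|$ and summing proves the lemma.
\end{proof}

\begin{theorem}\label{thm:necessary}
Let $y\in\{\pm1\}^n$, let $\Delta$ be the least degree of a polynomial $P$ with $y_iP(x_i)>0$ for all $i$, and suppose $\Delta\ge1$. Let $h$ be an FNN with $L\ge1$ hidden layers and weight size $B$ that is confined on $X$ and satisfies $y_ih(x_i)\ge1/2$ for all $i$. Then
\[
\Delta^{1/L}\le C\log(2B)\qquad\text{and}\qquad H(\Delta^{1/L})\le CL\log(2B).
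\]
\end{theorem}
\begin{proof}
A pre-activation $p$ of the first layer is affine and bounded by one on $X$, so $\|p\|_1\le e$. Set $Z=8C_0B$ and $\sigma_\ell=c_0^\ell/(\log Z)^{\ell-1}$. By Lemma~\ref{lma:norm} and induction, every neuron of layer $\ell$ has $\sigma_\ell$-norm at most $C_0$. Thus $\|h\|_{\sigma_L}\le Z/8$. Take a decomposition of $h$ with weighted sum at most $Z/4$, and discard the terms of degree greater than $(\log Z)/\sigma_L$. The values on $X$ change by at most $1/4$, so they keep their signs. Hence $\Delta\le(c_0^{-1}\log Z)^L$, which is the first claim.

For the second, set $M=1+\max_I|\psi|$ and suppose that $\alpha_j\le(3Mj^2B)^{-L}$ for some $1\le j\le\Delta^{1/L}$. Replace $\psi$ throughout the FNN by a polynomial of degree less than $j$ that is within $\alpha_j$ of it on $I$. Let $\epsilon_\ell$ be the largest resulting change on $X$ of a neuron in layer $\ell$. Then $\epsilon_1\le\alpha_j$ and, by Eq.~\eqref{eq:markov},
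\[
\epsilon_{\ell+1}\le\alpha_j+2Mj^2B\epsilon_\ell\qquad\text{provided}\quad j^2B\epsilon_\ell\le1.
\]
By induction, $\epsilon_\ell\le(3Mj^2B)^{\ell-1}\alpha_j$ and $j^2B\epsilon_\ell\le1/3$ for all $\ell\le L$. So the output changes by at most $1/3$. The new output is a polynomial of degree at most $(j-1)^L<\Delta$ with the signs of $y$, a contradiction.

Therefore $\log(1/\alpha_j)\le L\log(3Mj^2B)$ for all $j\le\Delta^{1/L}$. Together with the first claim, this proves the second.
\end{proof}

Confinement is essential here. For equally spaced points on a line, one hidden layer of $n$ steep tanh neurons approximates $n$ step functions and interpolates with polynomial weights.

\section{Two layers}
\label{sec:two}

We now build polynomials from one hidden layer. We work with $\phi=\psi''$, since the next section uses second differences of $\psi$. Let $a_j(b)=\phi^{(j)}(b)/j!$. For some $A\ge2$ and all $j\ge0$,
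\[
\alpha_{j+2}\le\max_I|a_j|\le A^{j+1}.
\]
The usual construction chooses a bias $b$ at which no $a_j$ vanishes and divides by $a_j(b)$. It gives no control on how small these numbers are. We will instead find a bias at which a fixed fraction of them are large, and recover the missing monomials by a shift of the variable.

\begin{lemma}\label{lma:bias}
There are $M\in\N$ and $c_1\in(0,1/2)$ with the following property. For each $K\in\N$, there exist $b$ with $|b|\le1-2c_1$ and a set $\Lambda\subset\{0,\dots,MK-1\}$ of size $K+1$ such that $|a_j(b)|\ge e^{-CH(MK+1)}$ for all $j\in\Lambda$.
\end{lemma}
\begin{proof}
Split $I$ into $M_0$ equal closed intervals of length at most $1/(4A)$. Set $M=4M_0$ and $H_0=H(MK+1)$. For one of these intervals, $J$, there are at least $4K$ indices $j<MK$ with $\max_J|a_j|=\max_I|a_j|\ge e^{-H_0}$.

Choose an integer $1\le N\le CH_0$ with $(2A)^{MK}2^{-N}\le e^{-H_0}/4$, which is possible since $H_0\ge MK$. Set $\epsilon=(8e)^{-N}e^{-H_0}/4$. We claim that, for each of the above indices, $E_j=\{b\in J:|a_j(b)|\le\epsilon\}$ has measure less than $|J|/4$.

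Otherwise, $E_j$ contains $N+1$ points with gaps at least $|J|/(4N)$. Interpolate $a_j$ at these points. Since $a_j^{(N+1)}/(N+1)!=\binom{j+N+1}{j}a_{j+N+1}$, the remainder formula and Eq.~\eqref{eq:lagrange} give
\[
\max_J|a_j|\le(8e)^N\epsilon+|J|^{N+1}2^{j+N+1}A^{j+N+2}\le(8e)^N\epsilon+(2A)^{MK}2^{-N}\le e^{-H_0}/2,
\]
a contradiction.

So a uniformly random point of the middle half of $J$ avoids each $E_j$ with probability at least $1/2$. Some such point $b$ avoids at least $2K\ge K+1$ of them. Take $c_1=|J|/8$.
\end{proof}

\begin{theorem}\label{thm:shallow}
Let $k\in\N$ and $\eta\in(0,1)$. There are at most $Ck^d$ affine maps $\lambda_j:[-2,2]^d\to[-1+c_1,1-c_1]$ and, for every $\nu\in\{0,\dots,k\}^d$, coefficients $c_{\nu,j}$ such that
\[
\max_{t\in[-2,2]^d}\Big|T_\nu(t)-\sum_jc_{\nu,j}\phi(\lambda_j(t))\Big|\le\eta,\qquad\sum_j|c_{\nu,j}|\le\big(e^{H(Ck)}/\eta\big)^C.
\]
\end{theorem}
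\begin{proof}
Set $K=2dk$, take $b$ and $\Lambda$ from Lemma~\ref{lma:bias}, and set $N=2MK$. Let $\eta_1,\eta_2\in(0,1)$. The proof has three steps. In the first two we cancel twice as many Taylor terms as are needed to isolate a monomial, which keeps the cost linear in the inverse accuracy.

First, we obtain $s^j$ for $j\in\Lambda$ and $|s|\le2$. Let $0<\delta_1\le c_1/2$. By Taylor's theorem and Eq.~\eqref{eq:extract},
\[
\Big|\sum_{i=0}^N\omega^N_{j,i}\,\phi(b+\delta_1si/N)-a_j(b)\delta_1^js^j\Big|\le(4e)^NA^{N+2}(2\delta_1)^{N+1}.
\]
Divide by $a_j(b)\delta_1^j$ and recall that $j<N/2$. This approximates $s^j$ with error at most $Z\delta_1^{N/2}$ and cost at most $Z\delta_1^{-N/2}$, where $Z=e^{CH(Ck)}$. With $\delta_1=(c_1/2)(\eta_1/Z)^{2/N}$, the error is at most $\eta_1$ and the cost is at most $e^{CH(Ck)}/\eta_1$.

Second, we obtain $u^r$ for all $0\le r\le dk$ and $|u|\le1$. Let $(p_j)_{j\in\Lambda}$ be the Lagrange basis with nodes $\Lambda$, and let
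\[
\beta_{r,j}=\sum_{i=0}^r(-1)^{r-i}\binom ri p_j(i)
\]
be the $r$th forward difference of $p_j$ at zero. For $0\le m\le K$, we have $\binom xm=\sum_{j\in\Lambda}\binom jmp_j(x)$. Taking differences gives $\sum_j\beta_{r,j}\binom jm=\delta_{rm}$. Moreover, $\sum_j|\beta_{r,j}|\le(4eM)^K$ by Eq.~\eqref{eq:lagrange} on $[0,MK]$. So, for $0<\delta_2\le1$, the binomial theorem gives
\[
\Big|\delta_2^{-r}\sum_{j\in\Lambda}\beta_{r,j}(1+\delta_2u)^j-u^r\Big|\le(4eM)^K2^{MK}\delta_2^{K/2}.
\]
Choose $\delta_2$ to make the right side equal to $\eta_2$. The cost of this combination is then at most $C^k/\eta_2$.

Third, we pass to $d$ variables. For $i=(i_2,\dots,i_d)\in\{0,\dots,dk\}^{d-1}$, define
\[
u_i(t)=\frac1{2d}\Big(t_1+\sum_{a=2}^d\frac{i_a}{dk}t_a\Big),
\]
so that $|u_i|\le1$ on $[-2,2]^d$. For a monomial $t^\mu$ of degree $r\le dk$, Eq.~\eqref{eq:extract} gives
\[
\binom r\mu t^\mu=(2d)^r\sum_i\Big(\prod_{a=2}^d\omega^{dk}_{\mu_a,i_a}\Big)u_i(t)^r.
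\]
The expansion of $T_\nu$ in monomials has cost at most $3^{dk}$, by the three-term recurrence. Hence $T_\nu$ is a combination of the $u_i^r$ of cost at most $C^k$.

Substitute the second step into the third, and the first into the second with $s=1+\delta_2u_i(t)$. For a constant $C_1\ge1$, the total error is at most $C_1^k(\eta_2+\eta_1/\eta_2)$, and the total cost is at most $e^{CH(Ck)}/(\eta_1\eta_2)$. Take $\eta_2=\eta/(2C_1^k)$ and $\eta_1=\eta_2^2$. The affine maps used are
\[
t\mapsto b+\delta_1(m/N)(1+\delta_2u_i(t)),\qquad0\le m\le N.
\]
They do not depend on $\nu$, they stay within $c_1$ of $b$, and there are $(N+1)(dk+1)^{d-1}$ of them.
\end{proof}

\section{Three or more layers}
\label{sec:deep}

Let $D=4^m$ and $2\le L\le m$. Write $D=k_1\cdots k_L$, where each $k_\ell$ is $4^{\lfloor m/L\rfloor}$ or $4^{\lceil m/L\rceil}$. Layer $\ell$ will multiply the degree by $k_\ell\le4D^{1/L}$. There are $D^d$ basis polynomials to reach and only $O(D^{d/2})$ neurons available, so we grow two families of $O(D^{d/2})$ polynomials side by side. Their products are never computed individually. The coefficients of the products are stored in the weights entering the last hidden layer.

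Set $\kappa_1=k_1$, $\kappa_L=1$, and $\kappa_\ell=\sqrt{k_\ell}$ for $1<\ell<L$. Let $z_0=x$, and obtain $z_\ell$ by applying $T_{k_\ell}$ to each entry of $z_{\ell-1}$. Starting from $\cA_0=\cB_0=\{1\}$, define
\begin{align*}
\cA_\ell&=\big\{T_\nu(z_{\ell-1})f\ :\ f\in\cA_{\ell-1},\ \nu\in\{0,\dots,\kappa_\ell-1\}^d\big\},\\
\cB_\ell&=\big\{T_{\kappa_\ell\nu}(z_{\ell-1})g\ :\ g\in\cB_{\ell-1},\ \nu\in\{0,\dots,k_\ell/\kappa_\ell-1\}^d\big\}.
\end{align*}
These polynomials are bounded by one on $[-1,1]^d$. Also, $\cA_L=\cA_{L-1}$ and
\begin{equation}\label{eq:sizes}
|\cA_L|=(Dk_1/k_L)^{d/2}\le(4D)^{d/2},\qquad|\cB_L|=(Dk_L/k_1)^{d/2}\le(4D)^{d/2}.
\end{equation}

\begin{lemma}\label{lma:digits}
Let $P$ have degree less than $D$ in each variable and be bounded by $\Gamma$ on $[-1,1]^d$. Then $P$ is a combination of the products $fg$, with $f\in\cA_L$ and $g\in\cB_L$, of cost at most $2^dD^{3d}\Gamma$.
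\end{lemma}
\begin{proof}
First let $d=1$. Let $N_0,\dots,N_{2L}$ be the sequence $1,\kappa_1,k_1,k_1\kappa_2,k_1k_2,\dots,D$. Since $T_a\circ T_b=T_{ab}$, the products $fg$ are the polynomials $\prod_{s<2L}T_{i_sN_s}$ with $0\le i_s<N_{s+1}/N_s$. For $i\ge1$ and $0<a<N$,
\[
T_{iN+a}=2T_{iN}T_a-T_{(i-1)N+(N-a)}.
\]
Iterating, we write $T_{iN+a}$ as a combination of products $T_{i'N}T_{a'}$, with $i'\le i$ and $a'<N$, of cost at most $2i+1$. The same is trivially possible if $i=0$ or $a=0$. Apply this with $N=N_{2L-1},\dots,N_0$ in turn. It expresses any $T_j$ with $j<D$ in terms of the $fg$ at cost at most $\prod_s(2N_{s+1}/N_s)=4^LD\le D^2$.

For general $d$, taking products over the variables gives cost at most $D^{2d}$ for each $T_\nu$. Finally, $P$ has $D^d$ Chebyshev coefficients, each at most $2^d\Gamma$ in absolute value.
\end{proof}

Call $X\subset[-1,1]^d$ \emph{$(D,\Gamma)$-resolved} if there are polynomials $P_1,\dots,P_n$, of degree less than $D$ in each variable and bounded by $\Gamma$ on $[-1,1]^d$, with $P_i(x_j)=\delta_{ij}$. For integer $D$, this forces $n\le D^d$.

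\begin{theorem}\label{thm:deep}
Let $D=4^m$ and $2\le L\le m$, and let $X$ be $(D,\Gamma)$-resolved. For every $y\in[-1,1]^n$, there is an FNN $h$ with $L$ hidden layers and at most $CD^{d/2}$ neurons such that $h(x_i)=y_i$ for all $i$, all pre-activations lie in $I$ throughout $[-1,1]^d$, and the weight size satisfies
\[
\log B\le CH\big(CD^{1/L}\big)+C\log(D\Gamma).
\]
\end{theorem}
\begin{proof}
We begin by fixing the scales. Set
\[
U=2^dD^{4d}\Gamma,\qquad\eta=\frac1{8U(8d)^LD^2},\qquad\epsilon_0=\eta,\qquad\epsilon_\ell=8dk_\ell^2\epsilon_{\ell-1},
\]
so that $\epsilon_L=1/(8U)$. We use Theorem~\ref{thm:shallow} with accuracy $\eta$ and with degrees at most $4D^{1/L}$. Let $R\ge1$ be a common bound for the costs. Since $L\le\log_4D$, we can take $\log R\le CH(CD^{1/L})+C\log(D\Gamma)$. Set $\tau=c\eta/(RU)^2$ for a sufficiently small $c$, and define
\[
S(\lambda,u,w)=\tau^{-2}\big(\psi(\lambda+\tau u+\tau w)-\psi(\lambda+\tau u)-\psi(\lambda+\tau w)+\psi(\lambda)\big).
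\]
This uses four neurons. We will always have $|\lambda|\le1-c_1$, $|u|\le2$, and $|w|\le4RU$, so all four arguments lie in $I$. Writing $S$ as $uw$ times an average of $\psi''$ gives
\begin{equation}\label{eq:S}
|S(\lambda,u,w)-\phi(\lambda)uw|\le6\alpha_3\tau|uw|(|u|+|w|).
\end{equation}

Next, we construct layers $1,\dots,L-1$. We claim that every $f$ in $\cA_\ell$, in $\cB_\ell$, or among the entries of $z_\ell$ is within $\epsilon_\ell$ on $[-1,1]^d$ of a combination $\tilde f$ of the neurons of layer $\ell$, of cost at most $4R/\tau^2$. For $\ell=0$, the inputs and biases supply these functions exactly.

Suppose that layer $\ell-1$ is built. For each $f\in\cA_{\ell-1}$, apply Theorem~\ref{thm:shallow} with degree $\kappa_\ell$, and for each $f\in\cB_{\ell-1}$, apply it with degree $k_\ell$. Put the four neurons of $S(\lambda_j(\tilde z_{\ell-1}),\tilde f,1)$ in layer $\ell$, for every $j$. Since $\tilde z_{\ell-1}\in[-2,2]^d$ and $|\tilde f|\le2$, Eq.~\eqref{eq:S} gives
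\[
\Big|\sum_jc_{\nu,j}S(\lambda_j(\tilde z_{\ell-1}),\tilde f,1)-T_\nu(\tilde z_{\ell-1})\tilde f\Big|\le36\alpha_3\tau R+2\eta\le3\eta.
\]
Since $dk_\ell^2\epsilon_{\ell-1}\le1$, Eq.~\eqref{eq:markov} applied to each factor of $T_\nu$ gives
\begin{equation}\label{eq:lip}
|T_\nu(\tilde z_{\ell-1})-T_\nu(z_{\ell-1})|\le e^{dk_\ell^2\epsilon_{\ell-1}}-1\le2dk_\ell^2\epsilon_{\ell-1}.
\end{equation}
So $T_\nu(z_{\ell-1})f$ is approximated with error at most $3\eta+4dk_\ell^2\epsilon_{\ell-1}+\epsilon_{\ell-1}\le\epsilon_\ell$. These products include $\cA_\ell$ and $\cB_\ell$. They also include the entries of $z_\ell$, because $1\in\cB_{\ell-1}$. This proves the claim.

Now we construct layer $L$ from a vector of trial labels $\xi\in[-2,2]^n$. Apply Lemma~\ref{lma:digits} to each $P_i$ to write
\[
P_\xi:=\sum_i\xi_iP_i=\sum_{f\in\cA_{L-1}}\ \sum_{g\in\cB_{L-1}}\ \sum_{\nu\in\{0,\dots,k_L-1\}^d}u_{f,g,\nu}(\xi)\,fg\,T_\nu(z_{L-1}),
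\]
where $u$ is linear in $\xi$ and $\sum|u_{f,g,\nu}(\xi)|\le2U$. With $\lambda_j$ and $c_{\nu,j}$ from Theorem~\ref{thm:shallow} for degree $k_L$, define
\[
w_{g,j}=\sum_{f,\nu}c_{\nu,j}u_{f,g,\nu}(\xi)\tilde f,\qquad h_\xi=\sum_{g\in\cB_{L-1}}\sum_jS\big(\lambda_j(\tilde z_{L-1}),\tilde g,w_{g,j}\big).
\]
Each argument of $S$ is an affine function of layer $L-1$, so $h_\xi$ is an FNN with $L$ hidden layers. Also, $\sum_{g,j}|w_{g,j}|\le4RU$. By Eq.~\eqref{eq:S}, $h_\xi$ is within $C\tau(RU)^2\le1/2$ of
\[
\sum_{f,g,\nu}u_{f,g,\nu}(\xi)\Big(\tilde f\tilde g\sum_jc_{\nu,j}\phi(\lambda_j(\tilde z_{L-1}))\Big).
\]
Eq.~\eqref{eq:lip} also holds for $\ell=L$. So the expression in parentheses differs from $fg\,T_\nu(z_{L-1})$ by at most $4\eta+8dk_L^2\epsilon_{L-1}+3\epsilon_{L-1}\le2\epsilon_L$. Therefore
\[
|h_\xi-P_\xi|\le1/2+4U\epsilon_L=1\qquad\text{on }[-1,1]^d.
\]
Since $P_\xi(x_i)=\xi_i$, the continuous map $\xi\mapsto y+\xi-(h_\xi(x_i))_{i=1}^n$ sends $[-2,2]^n$ to itself. By Brouwer's theorem it has a fixed point, and there $h_\xi(x_i)=y_i$ for all $i$.

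It remains to count. The number of neurons is at most
\[
C\sum_{\ell=1}^{L-1}|\cA_\ell|+C\sum_{\ell=1}^Lk_\ell^d|\cB_{\ell-1}|.
\]
Both $|\cA_\ell|$ and $|\cB_\ell|$ are at least twice their predecessors for $2\le\ell\le L-1$, and $k_\ell\le4k_L$. So the total is at most $C(|\cA_L|+|\cB_L|)\le CD^{d/2}$ by Eq.~\eqref{eq:sizes}.

Each $\lambda_j$ is bounded by one on $[-2,2]^d$, so its coefficients, including the constant, have absolute sum at most one. Since $\tau(1+2RU)\le1$, each hidden neuron has weights and bias of absolute sum at most $8R/\tau^2$. The output weights are $\pm\tau^{-2}$, and there are at most $CD^{d/2}$ of them. The bound on $\log B$ follows.
\end{proof}

Note that, once $D$ and $\Gamma$ are given, only the last hidden layer depends on the data.

\section{Necessary and sufficient size of weights}
\label{sec:main}

To get $O(\sqrt n)$ neurons from Theorem~\ref{thm:deep}, we need $D=O(n^{1/d})$ with no logarithmic loss. Call a set $\rho$-separated if its points are at mutual distance at least $\rho$.

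\begin{lemma}\label{lma:separated}
If $0<\rho\le2$ and $X\subset[-1,1]^d$ is $\rho$-separated, then $X$ is $(C/\rho,2|X|)$-resolved.
\end{lemma}
\begin{proof}
For odd $N$, the formula $q(2\sin\theta)=\sin(N\theta)/(N\sin\theta)$ defines a polynomial of degree $N-1$ with $q(0)=1$ and $|q(t)|\le\min\{1,2/(N|t|)\}$ on $[-2,2]$. Set $Q_i(x)=\prod_aq((x-x_i)_a)^{d+1}$. For each integer $r\ge1$, at most $Cr^{d-1}$ points have distance in $[r\rho,(r+1)\rho)$ from $x_j$. Hence
\[
\sum_{i\ne j}|Q_i(x_j)|\le C\sum_{r\ge1}r^{d-1}(Nr\rho)^{-d-1}\le1/2
\]
for a suitable odd $N\le C/\rho$. So the matrix $(Q_i(x_j))$ has an inverse with entries bounded by two, and the required polynomials are the corresponding combinations of the $Q_i$.
\end{proof}

Random inputs contain close pairs and crowded regions. We handle these by distributing the points over separated sets at different scales.

\begin{lemma}\label{lma:random}
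Let $n\ge2$ and let $x_1,\dots,x_n$ be drawn independently from a bounded density on $[-1,1]^d$. With probability at least $1-C/n$, the set $X$ is $(Cn^{1/d},e^{C\log^2n})$-resolved.
\end{lemma}
\begin{proof}
Couple $X$ with a Poisson process whose intensity is $2n$ times the density, so that the process contains $X$ with probability at least $1-e^{-cn}$. Choose $s$ with $n^{1/d}\le2^s<2n^{1/d}$. Consider the dyadic subcubes of $[-1,1]^d$ of side $2^{1-r}$, for $0\le r\le s$. Each smallest cube receives the Poisson points lying in it. Working upward, each cube keeps up to $u$ of the points it receives and passes the rest to its parent.

If a cube receives $V$ points and passes on $O=\max\{V-u,0\}$, then $\E2^O\le1+2^{-u}\E2^V$. For the smallest cubes, $V$ is Poisson with bounded mean, so $\E2^V\le C$. For any other cube, if each child has $\E2^O\le2$, then $\E2^V\le2^{2^d}$ by independence. So, for a large enough constant $u$, induction gives $\E2^O\le2$ for every cube. In particular, with probability at least $1-2/n$, at most $\log_2n$ points are left over at the top. By a union bound, $X$ is also $n^{-3}$-separated with probability at least $1-C/n$. Assume all these events.

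Split the points of $X$ kept at level $r$ into $2^du$ classes, according to the parities of the position of their cube and their rank among the points it keeps. Each class is $2^{1-r}$-separated. Make each leftover point a class by itself, with separation two. This partitions $X$ into at most $C\log n$ classes $Y$, with separations $\rho_Y$ satisfying $\sum_Y1/\rho_Y\le Cn^{1/d}$.

Fix $i$ and a class $Y$. At most one point of $Y\setminus\{x_i\}$ is at distance less than $\rho_Y/2$ from $x_i$. If there is one, remove it and choose an affine function, bounded by $2n^3$ on the cube, that vanishes there and equals one at $x_i$. The remaining points, together with $x_i$, are $(\rho_Y/2)$-separated, so Lemma~\ref{lma:separated} applies to them. Multiplying, we get a polynomial of degree at most $C/\rho_Y$ in each variable, bounded by $4n^4$, that equals one at $x_i$ and vanishes on $Y\setminus\{x_i\}$. Let $P_i$ be the product of these polynomials over all classes.
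\end{proof}

Let $B_L(X;N)$ be the infimum of the $B$ such that every $y\in[-1,1]^n$ is interpolated by an FNN that is confined on $X$ and has $L$ hidden layers, at most $N$ neurons, and weight size at most $B$. Of course, $B_L(X;\infty)\le B_L(X;N)$.

\begin{theorem}\label{thm:main}
Let $\psi$ be real analytic near $I$ and not a polynomial on $I$. Let $n$ be sufficiently large, let $L\ge1$, and set $k=n^{1/(dL)}$.
\begin{enumerate}
\item For every set $X$ of $n$ points in $\R^d$,
\[
\log\big(2B_L(X;\infty)\big)\ge c\max\{k,\ H(ck)/L\}.
\]
Weights of this size are needed for all but a fraction $e^{-cn}$ of the labels $y\in\{\pm1\}^n$.
\item Let $2\le L\le d^{-1}\log_4n$ and fix $\rho>0$. If $X\subset[-1,1]^d$ is $\rho n^{-1/d}$-separated, then
\[
\log B_L(X;C\sqrt n)\le CH(Ck)+C\log n.
\]
If $X$ is drawn independently from a bounded density on $[-1,1]^d$, then the same holds with probability at least $1-C/n$, with $\log^2n$ in place of $\log n$.
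\end{enumerate}
\end{theorem}
\begin{proof}
The polynomials of degree at most $(n/4)^{1/d}-1$ restrict to a subspace of $\R^X$ of dimension at most $n/4$. A subspace of $\R^n$ of dimension $r$ meets at most $2\sum_{i<r}\binom{n-1}i$ open orthants \citep{cover}. So all but a fraction $e^{-cn}$ of the sign vectors have $\Delta\ge cn^{1/d}$, and the first part follows from Theorem~\ref{thm:necessary}.

For the second part, apply Lemma~\ref{lma:separated} or Lemma~\ref{lma:random} and round the degree up to a power of four, $D$. Then $n^{1/d}\le D\le Cn^{1/d}$, and Theorem~\ref{thm:deep} applies.
\end{proof}

For fixed $L$, the logarithmic terms are absorbed because $H(k)\ge k$. This gives the formula in the introduction. The order $\sqrt n$ of the number of neurons cannot be lowered, whatever the weights \citep[Thm.~3.1]{madden}. We now evaluate $H$.

\begin{theorem}\label{thm:examples}
On any compact interval $I$ of positive length, as $k\to\infty$,
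\begin{enumerate}
\item $H(k)=\Theta(k)$ for tanh, the logistic sigmoid, arctan, softplus, and SiLU;
\item $H(k)=\Theta(k\log k)$ for the exponential, sine, and GELU.
\end{enumerate}
For each of these activations and $\rho n^{-1/d}$-separated inputs in $[-1,1]^d$, interpolating all labels in $[-1,1]$ by confined FNNs of weight size $n^{O(1)}$ requires
\[
L\ge(1-o(1))\frac{\log n}{d\log\log n},
\]
and it is possible with $O(\sqrt n)$ neurons and $L=(1+o(1))\log n/(d\log\log n)$.
\end{theorem}
\begin{proof}
For the first group, $\psi''$ is meromorphic on the complex plane, with poles on the imaginary axis. Let $\pm i\beta$ be the poles nearest to the real axis and let $m$ be their order. Subtracting their principal parts and applying Cauchy's estimate to the rest gives, for some complex $\zeta\ne0$ and uniformly on $I$,
\[
\frac{|\psi^{(j+2)}(t)|}{j!}=\binom{j+m-1}{m-1}|t-i\beta|^{-j-m}\Big(\big|\operatorname{Re}\big(\zeta e^{-i(j+m)\arg(t-i\beta)}\big)\big|+o(1)\Big).
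\]
Since $\arg(t-i\beta)$ is not constant on $I$, the real part reaches $|\zeta|$ somewhere in $I$ once $j$ is large. Thus $\alpha_j\ge e^{-Cj}$ and $H(k)=\Theta(k)$.

For the exponential and sine, $\alpha_j=\Theta(1/j!)$. For GELU and $j\ge2$, $\psi^{(j)}$ is, up to sign, the Gaussian density times a monic polynomial of degree $j$. The maximum modulus of such a polynomial on $I$ is at least $(|I|/4)^j$, so $\alpha_j\ge c^j/j!$. Cauchy's estimate on circles of radius $\sqrt j$ gives $\alpha_j\le C^jj^{-j/2}$. In all three cases, $H(k)=\Theta(k\log k)$.

If the weight size is $n^{O(1)}$, then Theorem~\ref{thm:main} gives $n^{1/(dL)}=O(\log n)$, which is the lower bound on $L$. Conversely, take the least $L$ with $n^{1/(dL)}\le\log n/\log\log n$. It has the stated asymptotic value, and $H(Cn^{1/(dL)})=O(\log n)$.
\end{proof}

No bound holds for all activations at once. If $\psi(t)=\sum_rq_rt^r$ with $q_r>0$ and $I=[-1,1]$, then $0<\alpha_j\le\sum_{r\ge j}2^rq_r$. By letting $q_r$ decay quickly enough, we can make $H$, and hence the necessary weight size at a given depth, grow as fast as we like.

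\section{Conclusion}

We determined the logarithm of the weight size that a confined FNN needs in order to interpolate $n$ random or well separated points: it is $H(n^{1/(dL)})$, up to constant factors inside and outside $H$. Networks with $O(\sqrt n)$ neurons attain this, and no number of additional neurons improves on it. The main step was to obtain polynomials of degree $k$ from $O(k^d)$ neurons at a cost governed by the derivatives of the activation alone. Our constants depend on $d$, and the case of growing dimension remains open. So does the case of $d'$ outputs: repeating the last hidden layer keeps the same weight size with $O(d'\sqrt n)$ neurons, but we do not know whether $O(\sqrt{nd'})$ neurons can do so.

\end{document}
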